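# Extrapolation of testing and treatment strategies over long follow-up: the sample size required under no direct effect

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study how many patients from one health-care system are needed to evaluate, to accuracy $\varepsilon$, a testing and treatment strategy for a second system over $K$ weeks of follow-up. Inverse probability weighting can require a sample size exponential in $K$. We show that when tests have no direct effect, the exponent is governed by the number $r$ of treatment changes rather than by the number of tests. If $\varepsilon\le1/24$ and $d=r+\log(1/\varepsilon)\le K/4$, an explicit estimator needs at most $(K/d)^{Cd}$ patients, and in a simple example every estimator needs at least $(K/d)^{cd}$. The upper bound assumes that both strategies are known, are sequentially randomized, overlap week by week and consult only recent tests, and that the target satisfies a stability condition. The constant $C$ depends on the constants in these assumptions. Stability holds for every disease process if, for instance, the weekly decision probabilities of the two systems are within a constant factor of each other. Physicians may act on test results deterministically. For the 'when to start' problem with constant testing rates we find the exact leading constant in the exponent. The required sample size can be superpolynomial in $K$ if either the no direct effect or the recent-test assumption is dropped.

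KEY WORDS: dynamic regime; no direct effect; monitoring; curse of horizon; minimax sample size; value of information

## 1. INTRODUCTION

This paper concerns the use of data from one health-care system to evaluate a strategy that tests patients on a different schedule. As a running example, suppose that HIV-infected patients have their CD4 count measured about twice a year and start therapy at the first count below a threshold. We wish to know their expected utility after ten years had they been tested four times a year, or weekly.

Robins, Orellana and Rotnitzky [1] formalized this question. They observed that a diagnostic test has no direct effect (NDE) on health, since it matters only through the treatment it prompts, and they built estimators on this restriction. Their approach has been extended and applied to HIV and diabetes cohorts [2–4] and to feature acquisition [5]. Liu *et al.* [6] constructed nearly efficient estimators under NDE for a fixed number of occasions, with testing and treatment probabilities bounded away from 0 and 1.

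This work leaves open whether NDE removes the main obstacle to extrapolation, namely that weights multiply over time and can have variance exponential in the length $K$ of follow-up. The usual remedies assume that the patient's state is Markov [7] or forgets its past [8]. Neither is attractive for a progressive disease. In the related problem of population recovery, one observes randomly erased binary sequences, and the probability of a given sequence can be estimated at a rate free of $K$ [9, 10]. There, however, observing one coordinate does not affect the others. In a clinical database, a positive test triggers treatment and so ends observation of the untreated course of disease.

In Section 2 we explain why existing estimators fail in the running example. Section 3 states our assumptions. They require that the two *strategies* forget old tests, but not that the *disease* forgets its past.

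In Section 4 we construct an estimator which, under these assumptions, needs a sample size polynomial in $K$ for fixed accuracy and a fixed number of treatment changes. It combines two known devices. The first is the expansion of a likelihood ratio in terms of increasing order [11, 12]. The second is the summation of a power series after a change of variable, as used for unseen species [13, 14] and in Barvinok's interpolation method [15]. The new ingredient is Lemma A.1. It shows that NDE keeps the expected utility bounded, uniformly in $K$, in a complex neighbourhood of the path joining the two strategies.

In Section 5 we prove matching lower bounds by the two-point method with generating functions, as in [10]. We also show that two of our assumptions cannot be dropped. Section 6 discusses limitations. The longer proofs are in Appendix A.

## 2. DIFFICULTIES WITH EXISTING ANALYSES

Suppose that the source system tests with probability $1/2$ each week and the target tests weekly. Consider a patient whose tests would all be negative. Under ordinary inverse probability weighting (IPW), this patient receives weight $2^K$ with probability $2^{-K}$ and weight zero otherwise. The NDE estimator of [1] improves on IPW by ignoring tests that the target would not have ordered. Here there are none, so it gives the same weights. Theorem 5.1(b) will show that asymptotic efficiency at fixed $K$ cannot remove the factor $2^K$ either.

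Ignoring tests may also be impossible when the target tests *less* often, because physicians have already acted on them. For example, let a single test be performed with probability $1/2$, always be positive, and always lead to treatment. Untested patients are not treated. Let the target neither test nor treat, and let the utility be identically 1. Condition (A1) of [1] holds, because untested patients follow the target. But expression (A2) of [1] is then the indicator of remaining untreated, whose mean is $1/2$. That formula therefore needs, in addition, a positive probability of the target's treatment after each ignored test. Our estimator does not need this.

## 3. A FORMALIZATION

### 3.1. The data

In each week $k=1,\ldots,K$, covariates $Z_k$ are recorded and a test decision $T_k\in\{0,1\}$ is made. The result $I_k$ is recorded if $T_k=1$. A treatment $A_k$ is then chosen from a finite set, with $A_0=0$. Week $k$ has a *treatment change* if $A_k\ne A_{k-1}$. A utility $Y\in[0,1]$ is recorded at the end. Overbars denote histories, and $\mathbb P_n$ is the average over $n$ independent patients.

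### 3.2. Regimes and counterfactuals

*No direct effect assumption (NDE).* There is a variable $U$ such that, whichever tests are performed, $(Z_k,I_k)$ is a function of $(U,\bar A_{k-1})$ and $Y$ is a function of $(U,\bar A_K)$.

Thus $U$ collects the patient's counterfactuals. Its law $P$ is unknown and is the same in both systems.

A *regime* $g$ specifies, for every observed history, the probability of testing and the probability of each treatment after the test decision and any result. Their product $g_k$ is the probability of the weekly decision $(T_k,A_k)$.

*Sequential randomization assumption (SR).* Given $U$ and the past, decisions are drawn with these probabilities.

The data are generated under a *source* regime $g^0$. We wish to estimate the mean $\theta$ of $Y$ under a *target* regime $g^1$. Both regimes are known, except in Remark 4.2.

### 3.3. Assumptions on the two regimes

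*Positivity assumption (PO).* For some $\eta>0$ and all histories, the source tests with probability in $[\eta,1-\eta]$, and $g_k^1\le g_k^0/\eta$.

This allows both systems to follow the same deterministic treatment guideline.

*Short memory assumption (SM).* For some $\ell\ge1$, under both regimes, the probability of $T_k$ depends on earlier tests only through the dates and results of the $\ell$ most recent ones. The probability of $A_k$ depends on tests only through those of weeks $k-\ell+1,\ldots,k$.

Both probabilities may depend arbitrarily on $k$, $\bar Z_k$ and $\bar A_{k-1}$. If testing ceases after death or after a final treatment change, the remaining weeks can be filled with fictitious coin-flip tests common to both regimes.

The last condition concerns the target. Fix $U$, a week $k$ and a treatment history through $k$, and freeze treatment at its current value. Let $s_j$ be the set of dates of the (at most) $\ell$ most recent tests through week $j$. By NDE and SM, $(s_j)_{j\ge k}$ is then a Markov chain under either regime. Let $h_j$ be the largest probability, over all test patterns, that the source would change treatment in week $j$ of this frozen history.

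*Stability assumption (ST).* There are an integer $L\ge1$ and a number $\Lambda$ such that, for almost every $U$, every $k$ and every treatment history through $k$, the target satisfies the following.

(i) With treatment frozen and $k+L\le K$, the laws of $s_{k+L}$ from any two values of $s_k$ are within total variation distance $1/2$.

(ii) From any value of $s_k$, $E\big[\sum_{j=k+1}^{\tau\wedge K}h_j\big]\le\Lambda$, where $\tau$ is the week of the next treatment change.

Part (i) says that the target forgets old test dates. Part (ii) says that it does not pass up an unlimited number of occasions on which the source might act. Often ST is automatic.

**Proposition 3.1**

Assume NDE, SR, PO and SM. In each of the following cases, ST holds for every $P$, with $L$ and $\Lambda$ depending only on $(\eta,\ell)$.

(a) $g_k^1\ge\eta g_k^0$ for all histories.

(b) The target tests with probability at least $\eta$ each week. Both regimes change treatment exactly when that week's test is performed and its result lies in a common trigger set, which may depend on $(k,\bar Z_k,\bar A_{k-1})$.

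Case (b) includes weekly testing. Other deterministic schedules can satisfy ST under a condition on the disease. In the running example, testing every $x$ weeks satisfies ST with $L=\ell x$ and $\Lambda=x$ if an untreated CD4 count that falls below the threshold stays below it.

### 3.4. A benchmark

In the *benchmark problem*, there are no covariates and each result is positive or negative. Tests occur independently each week, with probability $p\in(0,1)$ in the source and $p^*\in(0,1]$ in the target, where $p^*\ne p$. Both systems switch a binary treatment at each of the first $r$ positive tests and at no other time. NDE and SR hold, and $P$ is unrestricted. Proposition 3.1(b) applies, and $r=1$ is the running example.

We write $q=1-p$. The *minimax sample size* $n^*$ is the smallest $n$ for which some estimator is within $\varepsilon$ of $\theta$ with probability at least $3/4$ under every $P$.

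## 4. EXTRAPOLATION WITH TAPERED WEIGHTS

### 4.1. The estimator

Let $Y_r$ equal $Y$ if the patient has at most $r$ treatment changes, and 0 otherwise. Define
$$D_k=g_k^1/g_k^0-1,\qquad S_j=\sum_{k_1<\cdots<k_j}D_{k_1}\cdots D_{k_j},\qquad S_0=1,$$
where $D_k$ is evaluated at the observed data.

For $z\in[0,1]$, the weekly mixture $g^z_k=(1-z)g_k^0+zg_k^1$ follows the target with probability $z$ and the source otherwise. By PO, the mean of $Y_r$ under this mixture is
$$\theta(z)=E_{g^0}\Big[Y_r\prod_{k=1}^K(1+zD_k)\Big]=\sum_{j=0}^K z^jE_{g^0}[Y_rS_j].\tag{1}$$
This polynomial is also defined for complex $z$.

IPW estimates $\theta(1)$ using all the terms of (1). The low-order terms are much easier to estimate, but simply dropping the others can cause a large bias. We therefore change variables first. Let $\varphi$ be analytic on a neighbourhood of the closed unit disc, with $\varphi(0)=0$ and $\varphi(1)=1$. Let $\omega_{m,j}$ be the sum of the coefficients of $\zeta^0,\ldots,\zeta^m$ in $\varphi(\zeta)^j$.

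*Algorithm 1*

1. For each patient, set $S_0=1$ and $S_1=\cdots=S_m=0$.
2. For $k=1,\ldots,K$, update $S_j\leftarrow S_j+D_kS_{j-1}$ in the order $j=m,\ldots,1$.
3. Return $\hat\theta_m=\mathbb P_n\big[Y_r\sum_{j=0}^m\omega_{m,j}S_j\big]$.

Given the $\omega_{m,j}$, this takes $O(nKm)$ operations. Since $\varphi(\zeta)^j=O(\zeta^j)$, equation (1) gives
$$E\hat\theta_m=\text{the sum of the coefficients of }\zeta^0,\ldots,\zeta^m\text{ in }\theta(\varphi(\zeta)).\tag{2}$$
The bias for $\theta(1)$ thus decreases geometrically in $m$, uniformly in $K$, if $\theta\circ\varphi$ is bounded uniformly in $K$ on a disc of radius greater than one.

### 4.2. Special case: when to start

In the benchmark with $r=1$, put
$$b=\frac{p^*-p}{p+p^*-pp^*},\qquad \sigma^2=\frac{(p^*-p)^2}{pq},\qquad \varphi(\zeta)=\frac{(1-qb)\zeta}{1-qb\zeta}.$$
Then $0<|b|<1$. For $b>0$, $\varphi$ is the generating function of a geometric waiting time, so
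$$\omega_{m,j}=\sum_{i=j}^m\binom mi(1-qb)^i(qb)^{m-i}.$$
This is a polynomial identity in $qb$ and so also holds for $b<0$. These are Euler summation weights, as in [13].

**Theorem 4.1**

In the benchmark with $r=1$, for every $P$ and $K$,
$$|E\hat\theta_m-\theta|\le e\sum_{j>m}(j+1)|b|^j,\qquad n\operatorname{var}(\hat\theta_m)\le\sum_{j=0}^m\omega_{m,j}^2\binom Kj\sigma^{2j}.$$

*Proof*

Under $g^z$, a week is untested with probability $w=q-z(p^*-p)$. Consider a patient who would have $N$ positive weeks if untreated. The patient starts treatment at the $(j+1)$th of them with probability $(1-w)w^j$, and never starts with probability $w^N$. These polynomials sum to one. For complex $|w|<1$, their moduli sum to at most $|1-w|/(1-|w|)$. By NDE, given $U$, the utility depends only on the starting time. Hence
$$|\theta(z)-\tfrac12|\le\frac{|1-w|}{2(1-|w|)}\le\frac{|1-w|}{1-|w|^2}.$$

Put $z=\varphi(\zeta)$ and $\xi=b\zeta$. Since $(p^*-p)(1-qb)=b(1-q^2)$, we have $w=(q-\xi)/(1-q\xi)$. For $|\xi|<1$, the last bound therefore equals
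$$\frac{|1+\xi|\,|1-q\xi|}{(1+q)(1-|\xi|^2)}\le\frac1{1-|\xi|}.$$
Cauchy's estimate on $|\xi|=j/(j+1)$ bounds the coefficient of $\xi^j$ by $e(j+1)$ for $j\ge1$. With (2), this gives the bias bound.

The $D_k$ are independent with mean zero and variance $\sigma^2$. Thus the $S_j$ are orthogonal, with $ES_j^2=\binom Kj\sigma^{2j}$, which gives the variance bound. □

*Running example.* Take $K=520$, $p=1/26$ and $p^*=1/13$, so that $b=13/38$. For a patient who is never positive, the IPW weight has second moment $1.04^{520}\approx7\times10^8$. With $m=7$, the tapered weight has second moment about $2.7\times10^4$, and the bias is below $0.008$ for every disease process.

### 4.3. The general case

**Theorem 4.2**

Assume NDE, SR, PO, SM and ST. There are a function $\varphi$ and constants $C_1,C_2,C$, depending only on $(\eta,\ell,L,\Lambda)$, for which the following hold. Let $r\ge1$, and let $\rho_r$ be the probability of more than $r$ treatment changes under the target.

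(a) For all $K$ and $m$,
$$|E\hat\theta_m-\theta|\le C_12^re^{-m/C_1}+\rho_r,\qquad n\operatorname{var}(\hat\theta_m)\le(m+1)\sum_{j=0}^m\binom Kj\eta^{-j}.$$

(b) Suppose that $\varepsilon\le1/24$, $\rho_r\le\varepsilon/4$ and $d=r+\log(1/\varepsilon)\le K/4$. Take $m=\lceil C_2d\rceil$. For $\alpha\in(0,1)$, we have $|\hat\theta_m-\theta|\le\varepsilon$ with probability at least $1-\alpha$ whenever
$$n\ge(K/d)^{Cd}\log(2/\alpha).$$

The idea is as follows. By NDE, a test matters only if it influences a treatment change. Because the regimes forget, a test has little influence on changes in the distant future. The total influence of all $K$ test decisions is therefore controlled by the number of changes.

### 4.4. Estimation of joint optimal testing and treatment regimes

**Corollary 4.1**

Let $\mathcal X$ be a finite class of target regimes, each satisfying the conditions of Theorem 4.2(b) with the same constants. If $n\ge(K/d)^{Cd}\log(2|\mathcal X|/\alpha)$, then with probability at least $1-\alpha$ the regime with the largest $\hat\theta_m$ has expected utility within $2\varepsilon$ of the best in $\mathcal X$.

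This follows from a union bound.

*Remark 4.1*

Test costs can be included. The proof of Theorem 4.2 allows the utility to depend also on $T_K$. Applied with horizon $k$ and utility $T_k$, it gives the same bounds for the probability of a test in week $k$. By linearity, the results extend to the utility $Y-c\sum_kT_k$ with $0\le c\le1/K$, with the error bounds doubled.

*Remark 4.2*

Suppose that $g^0$ is replaced by an estimate from an independent sample, which satisfies the same assumptions and has weekly total variation error at most $\Delta$. The laws of a record under the true and estimated regimes then differ by at most $K\Delta$. The additional bias is at most $2BK\Delta$, where $B$ is the bound (A6) on a patient's contribution. If $\Delta\le n^{-a}$ for some fixed $a>0$, the conclusion of Theorem 4.2(b) holds with a larger $C$.

## 5. LIMITS TO EXTRAPOLATION

### 5.1. The minimax sample size

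**Theorem 5.1**

Consider the benchmark with $p=1/2$ and $p^*=1$.

(a) If $\varepsilon\le1/24$ and $d=r+\log(1/\varepsilon)\le K/4$, then
$$n^*\ge\binom{K-r+1}{m_0},\qquad m_0=\max\Big\{\lfloor r/4\rfloor,\ \Big\lfloor\log_3\frac1{8\varepsilon}\Big\rfloor\Big\}.$$
Consequently, for absolute constants $c,C>0$,
$$(K/d)^{cd}\le n^*\le(K/d)^{Cd}.$$
The lower bound also applies to choosing between the source and the target with a loss of expected utility at most $\varepsilon$, with probability at least $3/4$.

(b) If $r=1$ and $\varepsilon\le2^{-K-3}$, then $n^*\ge2^K/(256\varepsilon^2)$.

Part (a) shows that Theorem 4.2(b) is optimal up to the constant in the exponent. Part (b) shows that, as $\varepsilon\to0$ at fixed $K$, no estimator improves on IPW in the worst case by more than a constant factor. The gain in part (a) is therefore invisible to fixed-$K$ asymptotics.

For the running example we can identify the constant.

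**Theorem 5.2**

Consider the benchmark with $r=1$ and fixed $p,p^*$. Let $m_\varepsilon=\log(1/\varepsilon)/\log(1/|b|)$. If $\varepsilon\to0$ and $K/\log(1/\varepsilon)\to\infty$, then
$$\log n^*=\{1+o(1)\}\,m_\varepsilon\log(K/m_\varepsilon).$$
The estimator of Theorem 4.1 attains this rate.

Since $|b|$ is symmetric in $p$ and $p^*$, extrapolating to less frequent testing is, to this order, as hard as extrapolating to more frequent testing. Doubling or halving a small testing rate gives $|b|\approx1/3$. Each threefold gain in accuracy then costs, to leading order, one more factor of $K/m_\varepsilon$ in sample size.

### 5.2. The roles of NDE and short memory

**Theorem 5.3**

Consider the benchmark with $r=1$, $p^*=1$ and $\varepsilon<1/6$.

(a) If $p=1/2$ and $Y$ may depend directly on the tests, then $n^*\ge2^{K-1}$.

(b) Retain NDE but drop SM for the source's testing probabilities. There is an absolute $c>0$ such that, for all large $K$, some known testing schedule has $n^*\ge e^{c\sqrt K}$. Its probabilities lie in $\{1/4,3/4\}$ and depend only on earlier test dates.

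Thus NDE and weekly overlap alone do not give a polynomial sample size. History-dependent data collection is also known to cause hardness, by different constructions, in partially observed Markov models [16, 17].

## 6. STRENGTHS AND WEAKNESSES

The estimator needs no outcome model and tolerates deterministic treatment guidelines. In the cases of Proposition 3.1, it places no restriction on the disease process beyond NDE.

There are three main limitations. First, although the constants in Theorem 4.1 are small, those in Theorem 4.2 can be enormous. The general theorem settles the dependence on $K$, $r$ and $\varepsilon$ but is not a practical sample size formula. Second, the weights can be negative, and we have not made the estimator doubly robust. Third, SR excludes the nonignorable visit processes of Section 7 of [1].

## APPENDIX A

We call a weekly mixture $g^x$, $x\in[0,1]$, *$(L,\Lambda)$-stable* if it satisfies (i) and (ii) of ST. The $h_j$ always refer to the source. Lemmas A.1 and A.2 assume NDE, SR, PO and SM.

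**Lemma A.1**

If $g^x$ is $(L,\Lambda)$-stable, then $|\theta(z)|\le2^{r+1}$ for every complex $z$ with
$$|z-x|\le\delta(L,\Lambda)=\frac{\eta}{320L(L+\Lambda)}.$$

*Proof*

Fix $U$ and $z$, and write $\delta=\delta(L,\Lambda)$. Define the *value* of a history to be the sum, over its continuations, of $Y_r$ times the product of the remaining $g_j^z$. By NDE and SM, the value depends on past tests only through the current state $s$. By (1), $\theta(z)$ is the mean over $U$ of the value of the empty history.

Fix a treatment history through week $k_0$. For $k\ge k_0$, let $v_k(s)$ be the value at the end of week $k$ if no further change has occurred. Suppose that all values immediately after the next change have modulus at most $M$, where $M\ge1$. We shall show that
$$W:=\max\Big\{M,\ \max_{k,s}|v_k(s)|\Big\}\le2M.\tag{A1}$$
Values after $r+1$ changes are zero, so $r+1$ applications of (A1), starting from $M=1$, prove the lemma.

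*Step 1: the recursion.* Let $P_k^0$ and $P_k^1$ be the transition matrices from $s_{k-1}$ to $s_k$ with treatment frozen. Put $P_k^z=(1-z)P_k^0+zP_k^1$. Then
$$v_{k-1}=P_k^zv_k+f_k^z,\qquad f_k^z=(1-z)f_k^0+zf_k^1.\tag{A2}$$
Here $f_k^i(s)$ is a sum over the decisions that change treatment. Each term is the $g^i$-probability of the decision, times the difference between the value after it and $v_k$ at the same new state.

By PO, these decisions have total probability at most $h_k/\eta$ under either regime. With $W'=W/\eta$, this gives $|f_k^i|\le2h_kW'$. Since $|1-z|+|z|\le2$, we also have $|f_k^z|\le4h_kW'$.

*Step 2: dependence on the state.* Let $\operatorname{osc}v=\max_{s,s'}|v(s)-v(s')|$. By coupling, a stochastic matrix does not increase $\operatorname{osc}$, and by stability (i), a product of $L$ consecutive matrices $P_k^x$ multiplies it by at most $1/2$. Moreover,
$$\|(P_k^1-P_k^0)v\|_\infty\le\operatorname{osc}v,\tag{A3}$$
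so $P_k^z-P_k^x$ multiplies $\operatorname{osc}$ by at most $2\delta$.

Since $\delta\le1/(10L)$, we have $(1+2\delta)^L\le5/4$. On expanding the product, we see that $L$ consecutive matrices $P_k^z$ multiply $\operatorname{osc}$ by at most $1/2+(1+2\delta)^L-1\le3/4$. Hence $i$ consecutive ones multiply it by at most $\gamma_i=(5/4)(3/4)^{\lfloor i/L\rfloor}$, where
$$\sum_{i\ge0}\gamma_i=5L,\qquad\sum_{i\ge0}(i+1)\gamma_i\le20L^2.$$

Set $h_{K+1}=1$ and $h_j=0$ for $j>K+1$. Iterating (A2), and using only $|v_K|\le1$ for the terminal term, we obtain
$$\operatorname{osc}v_j\le8W'\sum_{i\ge0}\gamma_ih_{j+1+i}.\tag{A4}$$

*Step 3: comparison with the real mixture.* Rewrite (A2) as $v_{j-1}=P_j^xv_j+f_j^x+e_j$, with the same $f_j^0$ and $f_j^1$. By (A3),
$$\|e_j\|_\infty\le\delta(\operatorname{osc}v_j+4h_jW').\tag{A5}$$
The expression $P_j^xv_j+f_j^x$ is an ordinary one-week expectation under $g^x$. Its payoff is $v_j$ if there is no change, and the value after the change otherwise.

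Iterate from any $(k,s)$ until the next change $\tau$ or the end of follow-up. The final payoff has modulus at most $M$, so (A4) and (A5) give
$$|v_k(s)|\le M+\delta W'\,E_{g^x}\sum_{j=k+1}^{\tau\wedge K}\Big(4h_j+8\sum_{i\ge0}\gamma_ih_{j+1+i}\Big).$$
Because $0\le h_j\le1$,
$$\sum_{j=k+1}^{\tau\wedge K}h_{j+1+i}\le\sum_{j=k+1}^{\tau\wedge K}h_j+i+1.$$
By stability (ii), the expectation is therefore at most $4\Lambda+40L\Lambda+160L^2\le160L(L+\Lambda)$. Thus $W\le M+W/2$. As $W$ is finite, (A1) follows. □

**Lemma A.2**

If $g_k^x\ge\kappa g_k^0$ for all histories, where $\kappa>0$, then $g^x$ is stable for every $P$, with $L=\ell\lceil(\kappa\eta)^{-\ell}\rceil$ and $\Lambda=2\ell(\kappa\eta)^{-\ell}$.

*Proof*

From any state, $\ell$ consecutive tests have probability at least $(\kappa\eta)^\ell$ and lead to a common state. Repeating this $\lceil(\kappa\eta)^{-\ell}\rceil$ times bounds the total variation distance by $e^{-1}$, which proves (i).

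For (ii), fix $j$ with $k+\ell\le j\le K$, and choose a test pattern in weeks $j-\ell+1,\ldots,j$ that attains $h_j$. Condition on any history through week $j-\ell$ with no change since week $k$. In each of the next $\ell-1$ weeks, the pattern is followed with probability at least $\kappa\eta$. If it has been followed and no change has yet occurred, a change in week $j$ has probability at least $\kappa\eta h_j$. By backward induction over these weeks,
$$\operatorname{pr}(j-\ell<\tau\le j)\ge(\kappa\eta)^\ell h_j\operatorname{pr}(\tau>j-\ell)\ge(\kappa\eta)^\ell h_j\operatorname{pr}(\tau\ge j).$$
The left side sums over $j$ to at most $\ell$. The first $\ell-1$ weeks after $k$ contribute at most $\ell$ to $\sum_jh_j\operatorname{pr}(\tau\ge j)$. This proves (ii). □

*Proof of Proposition 3.1*

Part (a) is Lemma A.2 with $x=1$ and $\kappa=\eta$. In part (b), $\ell$ consecutive tests have probability at least $\eta^\ell$, which gives (i) as above. Also $h_j\in\{0,1\}$, and each week with $h_j=1$ produces a change with conditional probability at least $\eta$. Hence (ii) holds with $\Lambda=1/\eta$. □

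*Proof of Theorem 4.2*

Let $\delta_1=\delta(L,\Lambda)$. By ST, Lemma A.1 applies at $x=1$ with radius $\delta_1$. For $x\le1-\delta_1/2$, Lemma A.2 applies with $\kappa=\delta_1/2$, and Lemma A.1 then gives a common radius $\delta_2>0$. Thus $|\theta(z)|\le2^{r+1}$ within distance $\delta=\min(\delta_1/2,\delta_2)$ of $[0,1]$.

Following [15], we use a logarithmic map. Put
$$\beta=e^{-2/\delta},\qquad\varphi(\zeta)=-\frac\delta2\log\{1-(1-\beta)\zeta\},\qquad R=\frac{1-\beta/2}{1-\beta}>1.$$
The coefficients of $\varphi$ are nonnegative and sum to one, so $0\le\omega_{m,j}\le1$.

For $|\zeta|\le R$, the argument of the logarithm has positive real part and modulus in $[\beta/2,2]$. Therefore $|\operatorname{Im}\varphi|\le\pi\delta/4$, and $\operatorname{Re}\varphi$ is within $(\delta/2)\log2$ of $[0,1]$. So $\varphi(\zeta)$ is within $\delta$ of $[0,1]$. Cauchy's estimate and (2) give
$$|E\hat\theta_m-\theta(1)|\le2^{r+1}R^{-m}/(R-1).$$
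Since $|\theta(1)-\theta|\le\rho_r$, the bias bound follows.

Given $U$ and the past, $D_k$ has mean zero and second moment at most $1/\eta$. Let $S_{j,k}$ be $S_j$ computed from the first $k$ weeks. The recursion in Algorithm 1 yields
$$ES_{j,k}^2\le ES_{j,k-1}^2+\eta^{-1}ES_{j-1,k-1}^2.$$
By induction, $ES_j^2\le\binom Kj\eta^{-j}$. The Cauchy–Schwarz inequality completes (a).

For (b), choose $C_2$ so that the bias is at most $\varepsilon/2$. Since $|D_k|\le1/\eta$, each patient's contribution is bounded in absolute value by
$$B=\sum_{j\le m}\binom Kj\eta^{-j}\le\eta^{-m}(K/d)^m(1+d/K)^K\le\eta^{-m}(K/d)^me^d.\tag{A6}$$
By Hoeffding's inequality, $n\ge8B^2\varepsilon^{-2}\log(2/\alpha)$ suffices. As $\varepsilon^{-2}\le e^{2d}$ and $K/d\ge4$, this gives (b). □

The lower bounds rest on the following standard fact. If two laws have target values more than $2\varepsilon$ apart, then an estimator as in the definition of $n^*$ distinguishes their $n$-fold products, whose total variation distance must be at least $1/2$. This forces $n\ge1/(2\,\mathrm{TV})$ and $n\ge1/(4H^2)$. Here $\mathrm{TV}$ and $H^2=\sum(\sqrt{P_+}-\sqrt{P_-})^2$ refer to the laws $P_\pm$ of one record.

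**Lemma A.3**

In the benchmark, let $K'=K-r+1$. Let $G(w)=\sum_{j=0}^{K'}a_jw^j=\sum_{i=0}^{K'}G_i(w-q)^i$ be a real polynomial with
$$\sum_j|a_j|\Big/\binom{r-1+j}{j}\le1.\tag{A7}$$
There are two laws of $U$ under which, for every $t$, testing at rate $t$ has expected utility $\frac12\pm\frac14t^{r-1}G(1-t)$. The corresponding laws of one source record satisfy
$$H^2\le\sum_iG_i^2(pq)^i\Big/\binom{K'}i.\tag{A8}$$

*Proof*

Put $c_j=a_j/\binom{r-1+j}j$. With probability $|c_j|/2$, a patient is of type $j$ and has $r-1+j$ positive weeks. With the remaining probability, which is at least $1/2$, the patient is neutral and has $r-1$ positive weeks. The positive weeks form a uniformly random set of the given size and do not depend on treatment.

For a patient of type $j$ whose treatment path has exactly $r-1$ changes, let $Y=(1\pm\operatorname{sign}c_j)/2$. In all other cases, let $Y$ be an independent fair coin, included in $U$. NDE holds. At testing rate $t$, type $j$ has exactly $r-1$ changes with probability $\binom{r-1+j}jt^{r-1}(1-t)^j$. This gives the stated utilities.

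The two laws differ only on records with exactly $r-1$ positive tests. Fix such a pattern of tests and results, with $u$ untested weeks, and put $\mu=p^{K-u}q^u/\binom K{r-1}$. The pattern has probability $\mu$ for a neutral patient. For type $j$, its probability is
$$p^{K-u}q^u\frac{\binom uj}{\binom K{r-1+j}}=\mu\binom{r-1+j}j\frac{\binom uj}{\binom{K'}j}.$$
Let $Q(u)=\sum_ja_j\binom uj/\binom{K'}j$. For this pattern and either value of $Y$, we have $|P_+-P_-|=\mu|Q(u)|/2$ and $P_++P_-\ge\mu/2$. Hence, summing over patterns in the third expression,
$$H^2\le\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\sum\mu\,Q(u)^2=p^{r-1}E\,Q(u)^2,$$
where the last expectation takes $u\sim\operatorname{Bin}(K',q)$.

Write $u$ as a sum of independent Bernoulli$(q)$ variables $R_1,\ldots,R_{K'}$. Then $\binom uj/\binom{K'}j$ is the average of $\prod_{k\in J}R_k$ over sets $J$ of size $j$. Expanding about $q$ gives $Q=\sum_iG_iV_i$, where $V_i$ is the average of $\prod_{k\in J}(R_k-q)$ over sets of size $i$. The $V_i$ are orthogonal, with $EV_i^2=(pq)^i/\binom{K'}i$. This proves (A8). □

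*Proof of Theorem 5.1*

(a) Take $G(w)=\lambda(1-2w)^{m_0}$, and note that $1\le m_0\le d\le K'$.

If $m_0=\lfloor r/4\rfloor$, set $\lambda=1/2$. Since $\binom{m_0}j/\binom{r-1+j}j\le(m_0/r)^j$, the left side of (A7) is at most $\frac12\sum_j2^{-j}=1$. Otherwise set $\lambda=3^{-m_0}\ge8\varepsilon$, so that $\sum_j|a_j|=1$.

In both cases the target values are $1/2\pm\lambda/4$, with $\lambda/4>\varepsilon$. By (A8), $H^2\le\lambda^2/\binom{K'}{m_0}$. As $\lambda\le1/2$, we obtain $n^*\ge\binom{K'}{m_0}$.

Now $m_0\ge c'd$ for an absolute $c'>0$, and $\binom{K'}{m_0}\ge\{3K/(4d)\}^{m_0}$. This gives the lower bound $(K/d)^{cd}$. The upper bound follows from Theorem 4.2 and Proposition 3.1(b). Finally, $G(q)=0$, so the source has value $1/2$ under both laws. Choosing the better regime therefore also distinguishes them.

(b) Take $G(w)=8\varepsilon(1-w)^K$, which satisfies (A7). The target values are $1/2\pm2\varepsilon$. Here $|G_i|=8\varepsilon\binom Ki2^{i-K}$, so (A8) gives $H^2\le64\varepsilon^22^{-K}$. □

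*Proof of Theorem 5.2*

For the upper bound, take the least $m$ for which the bias bound of Theorem 4.1 is at most $\varepsilon/2$. Then $m=\{1+o(1)\}m_\varepsilon$. Since $|\omega_{m,j}|\le3^m$, we have $n\operatorname{var}(\hat\theta_m)\le e^{O(m)}(K/m)^m$. Also $\varepsilon^{-2}=e^{O(m)}$. Chebyshev's inequality gives $\log n^*\le m\log(K/m)+O(m)$, which suffices because $K/m\to\infty$.

For the lower bound, fix an integer $D\ge1$ and $\iota\in(0,1)$. Define
$$F(w)=\frac{w-q}{1-qw}\{1-(qw)^D\},\qquad G(w)=\frac{F(w)^m}{(1+q^D)^m\sqrt{Dm+1}}.$$
The function $F$ is a polynomial of degree $D$, and $|F|\le1+q^D$ on the unit circle. Parseval's identity and the Cauchy–Schwarz inequality give $\sum_j|a_j|\le1$, which is (A7). Furthermore,
$$|G(1-p^*)|\ge\frac{b_D^m}{\sqrt{Dm+1}},\qquad b_D=|b|\,\frac{1-q^D}{1+q^D}.$$
Choose $m=\lfloor(1-\iota)\log(1/\varepsilon)/\log(1/b_D)\rfloor$. Eventually $Dm\le K$ and $|G(1-p^*)|>4\varepsilon$.

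We have $G_i=0$ unless $m\le i\le Dm$. Since $|G|\le1$ on the unit disc, Cauchy's estimate on $|w-q|=p$ gives $|G_i|\le p^{-i}$. Using $\binom Ki\ge(K/i)^i$ in (A8), we find that eventually
$$H^2\le\sum_{i=m}^{Dm}\Big(\frac{qDm}{pK}\Big)^i\le2\Big(\frac{qDm}{pK}\Big)^m.$$
Thus $\log n^*\ge m\log(K/m)-O(m)$. Letting $D\to\infty$ and $\iota\to0$ completes the proof. □

*Proof of Theorem 5.3*

(a) Let all results be negative. Under one law $Y=0$. Under the other, $Y$ is the indicator of being tested every week. The target values are 0 and 1, and $\mathrm{TV}=2^{-K}$.

(b) Let $K\ge100$ and $\gamma=K^{-1/2}$. Define $c_k=c_1e^{-\gamma(k-1)}$, with $c_1$ chosen so that $\sum_{k=1}^Kc_k=1$. Put $X_k=\sum_{j\le k}c_j(1/2-T_j)$. The source tests in week $k$ with probability $3/4$ if $X_{k-1}>0$, and with probability $1/4$ otherwise.

With probability $1/3$, a patient has no positive week. With probability $2c_k/3$, week $k$ alone is positive. Treated patients have $Y=0$. A never-treated patient has $Y=1$ under the first law exactly when there is no positive week, and under the second law exactly when there is one. The target values are $1/3$ and 0.

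Given the test pattern, the probability of having a positive week and remaining untreated is $\frac23\sum_kc_k(1-T_k)=\frac13+\frac23X_K$. Hence $\mathrm{TV}=\frac23E|X_K|$.

To bound this, let $W_k=2X_k/c_{k+1}$ and $a=\sqrt K/10$. Then $W_k=e^\gamma(W_{k-1}\pm1)$, and the step is directed towards zero with probability $3/4$ when $W_{k-1}\neq0$. Note that $(e^\gamma-1)(a+1)\le0.22$. If $1\le|W_{k-1}|\le a$, it follows that
$$E\big[3^{|W_k|/2}\mid\bar T_{k-1}\big]\le3^{0.11}\,\frac{\sqrt3}2\,3^{|W_{k-1}|/2}\le3^{|W_{k-1}|/2}.$$
If $|W_{k-1}|<1$, then $3^{|W_k|/2}\le4$. Stopping at the first exit from $[-a,a]$ and applying Markov's inequality, we see that an exit by week $K$ has probability at most $(1+4K)3^{-a/2}$.

If there is no exit, then $|X_K|\le ac_{K+1}/2\le ae^{-\sqrt K}$. Since $|X_K|\le1/2$ always,
$$E|X_K|\le(1+4K)3^{-\sqrt K/20}+\sqrt Ke^{-\sqrt K}.$$
The bound $n^*\ge1/(2\,\mathrm{TV})$ completes the proof. □
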